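# DELAY BASED ROUTING: WARDROP EQUILIBRIA WITHOUT COOPERATIVITY AND SHARP LOAD THRESHOLDS FOR TWO IDENTICAL QUEUES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the rule that sends each packet to a route with the least running average of observed delays. Borkar and Touati derived Wardrop behaviour for truncated delays whose conditional mean is a cooperative function of the averages satisfying a spectral condition. We show, for any number of routes, that any Lipschitz function will do, under a traffic condition that Poisson sources satisfy. We then drop both the conditional mean hypothesis and the truncation for two identical FIFO queues. Here interarrival and service times are i.i.d. and light-tailed with positive densities, and the arrival rate is $\rho\in(1,2)$ times the service rate of one queue. The ratio of the two average delays tends to 1 almost surely if and only if $\rho\le\sqrt5-1$. Their difference tends to 0 almost surely if and only if $\rho<\sqrt{10}-2$. For $\rho>\sqrt5-1$, with positive probability, the switching times grow geometrically and the average flows do not converge.

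**Key words** delay based routing; Wardrop equilibria; stochastic approximation; FIFO queues; relaxation oscillations

## 1 Introduction

We return to the routing scheme of Borkar and Touati [3], in which every packet takes a route whose past delays have the least average. Their main theorem says that the flows almost surely concentrate on a Wardrop equilibrium. It assumes that delays are truncated and have positive densities. It also assumes that their conditional mean is a continuously differentiable function $F$ of the current averages, with positive cross derivatives and with $DF-I$ hyperbolic. They further argue, heuristically, that the route choices can oscillate periodically in logarithmic time.

We strengthen this theorem in two directions. Theorem 1 keeps the truncation but asks only that $F$ be Lipschitz. The density, sign and spectral conditions disappear, and the lag in the acknowledgements is handled under an explicit, mild condition on the traffic.

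In an actual queue, however, the next delay depends on the backlog, which the averages do not determine. For two identical light-tailed FIFO queues, the example of [3], we dispense with $F$ altogether. Without truncation, Theorem 2 finds exactly the loads $\rho\in(1,2)$ at which the average delays equalize almost surely. Below the threshold $\sqrt5-1$ it gives the optimal almost sure rates. Above it, log-periodic oscillations occur with positive probability, and even the time-averaged flows then fail to converge. With truncation, Theorem 3 gives equalization at all these loads.

Borkar and Kumar [2] obtain Wardrop equilibria in a Cesàro sense for a different scheme, which is randomized and keeps probing all routes. With i.i.d. samples our rule is the greedy bandit algorithm, which settles on a single and possibly inferior arm [1], [8]. Those models have no congestion. That stale information causes herding is well known [6]. Pender, Rand and Wesson [7] locate Hopf bifurcations in deterministic fluid models with a fixed lag or a fixed averaging window. In Section 4 the system is stochastic, the window is the entire past, and the lag is created by the queues and can grow without bound. We borrow two ideas. Comparing upward and downward crossings is classical for one dimensional urn processes [5]. Following a growing fluid cycle with positive probability is a standard way of proving instability of networks [4].

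Section 2 specifies the scheme, Section 3 proves Theorem 1, and Section 4 treats the two queues. Section 5 evaluates the results on the example of [3].

## 2 The adaptation scheme

There are $N$ routes. The sources share their estimates, so we merge them into one stream. It has infinitely many packets, and finitely many in any bounded time interval.

1. *Delay estimation:* Each packet yields one delay sample, and samples are recorded one at a time. Let $n_j(t)$ be the number of samples recorded on route $j$ by time $t$. Let $\gamma_j(t)$ be their mean, taken to be $0$ if there are none. A packet with delay $D$ yields the sample $D$, recorded $D$ time units after it is sent. If delays are *truncated* at $\Delta$, we replace $D$ by $\min(D,\Delta)$ in both places.

2. *The routing scheme:* Each packet goes to a route that minimizes $\gamma_j$, with ties broken uniformly. We write $p(t)$ for the number of packets sent by time $t$, and $y_j(t)$ for the fraction of them sent to route $j$.

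As in [3], the Wardrop property refers to the averages $\gamma_j$. An abandoned route keeps its last estimate.

Below, $c$ and $C$ are positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## 3 Convergence analysis

In this section we assume the following.

**(B1)** Delays are truncated at $\Delta$. Almost surely there is a $C$ such that $n_j(t+\Delta)-n_j(t)\le C(1+n_j(t))^{1/2}$ for all $j$ and $t$.

**(B2)** Given the past samples, and given that the next sample belongs to route $j$, its mean is $F_j(\gamma)$. Here $\gamma$ is the current vector of estimates and $F_j$ is Lipschitz on $[0,\Delta]^N$.

**Remark** (B2) is assumption (A2) of [3] without differentiability or the sign condition. The bound in (B1) makes precise the premise of [3] that the lag is negligible. It holds for Poisson sources. Indeed, let the first packet sent to $j$ after time $t-\Delta$ be the $k$th on that route. Then $k\le n_j(t)+1$, and the samples counted in (B1) come from this packet and those arriving within $2\Delta$ after it. By the strong Markov property and the Borel–Cantelli lemma, there are $O(\log(k+1))$ of them.

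We now measure time in steps, one for each sample. Put $f_j(x)=F_j(x)-x_j$. The $k$th sample on route $j$ changes $\gamma_j$ by
$$\frac{f_j(\gamma)+\xi_{jk}}{k},$$
where the $\xi_{jk}$, $k\ge1$, are bounded martingale differences. The series $\sum_k k^{-2/3}\xi_{jk}$ converges a.s. Summation by parts then gives $\sup_{k'>k}|\sum_{l=k+1}^{k'}\xi_{jl}/l|=O(k^{-1/3})$. We fix a sample path on which this and (B1) hold.

Let $J$ be the set of routes sampled infinitely often. For nonempty $A\subset J$ put
$$m_A=\min_{j\in A}\gamma_j,\qquad \nu_A=\min_{j\in A}n_j,\qquad c_A=2^{-|A|-2},\qquad \varepsilon(s)=\nu_A(s)^{-2c_A}.$$
If $s$ is large, the following hold from step $s$ onwards for every $j\in A$:

(i) one sample changes $\gamma_j$ by at most $\varepsilon(s)$;

(ii) over any interval, the noise terms $\xi_{jk}/k$ have a sum of modulus at most $\varepsilon(s)$;

(iii) just after a sample on route $j$, we have $\gamma_j\le m_A+\varepsilon(s)$.

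For (iii), note that $\gamma_j$ was minimal when the packet was sent. By (B1), each $\gamma_i$ has since moved by $O(n_i^{-1/2})$.

The next lemma says that the least estimate cannot fall appreciably and then recover.

**Lemma 1** Let $s$ be large, and suppose that all samples in $(s,t]$ belong to routes in $A$. Then
$$m_A(v)\ge\min\{m_A(s),m_A(t)\}-\nu_A(s)^{-c_A},\qquad s\le v\le t .$$

**Proof** We use induction on $|A|$. Write $m=m_A$, $\varepsilon=\varepsilon(s)$ and $\ell=m(s)$, and suppose first that $m(t)\ge\ell$. We claim that for $v\in[s,t]$,
$$m(v)\le \ell-2\varepsilon\quad\Longrightarrow\quad \gamma_i(v)\le m(v)+5\varepsilon\ \text{ for all } i\in A. \tag{1}$$
This is trivial if $|A|=1$. Otherwise let $s'<v<t'$ be the steps nearest to $v$ at which $m\ge m(v)+2\varepsilon$. They lie in $[s,t]$, and $m\le m(v)+3\varepsilon$ on $[s',t']$.

If $i$ is sampled in $(s',t']$, then (i) and (iii) give $\gamma_i\le m(v)+5\varepsilon$ just before and just after each such sample, and hence at $v$. If $i$ is not sampled and violates (1), then $m=m_{A\setminus\{i\}}$ on $[s',t']$. The induction hypothesis then gives $2\varepsilon\le\nu_{A\setminus\{i\}}(s')^{-2c_A}\le\varepsilon$, which is false. This proves (1).

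Suppose that $m\le\ell-20\varepsilon$ at some step in $(s,t)$, and let $s_1$ be the first such step. Fix $i\in A$. By (1), $\gamma_i$ crosses $I=[\ell-14\varepsilon,\ell-2\varepsilon]$ downwards during $[s,s_1]$ and upwards during $[s_1,t]$. Whenever $\gamma_i\in I$, (1) places all coordinates from $A$ in $[\ell-19\varepsilon,\ell+3\varepsilon]$. The other coordinates are constant. So the values of $f_i(\gamma)$ at these steps differ by at most $C\varepsilon$.

Each crossing contains a stretch inside $I$ over which $\gamma_i$ moves by at least $10\varepsilon$. By (ii), $f_i>0$ somewhere on the upward stretch. Hence $f_i\ge-C\varepsilon$ on the whole downward stretch, and
$$10\varepsilon\le\varepsilon+C\varepsilon\log\frac{n_i(s_1)}{n_i(s)} .$$
Since $i$ was arbitrary, $\nu_A(s_1)\ge e^{9/C}\nu_A(s)$.

Repeat the argument from $s_1$ to obtain $s_2$, and so on, with $s_0=s$. The numbers $\varepsilon(s_k)$ decrease geometrically. Therefore, on $[s,t]$, $m$ falls below $\ell$ by at most $21\sum_k\varepsilon(s_k)=O(\varepsilon(s))$.

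If $m(t)<m(s)$, start instead from the first step at which $m\le m(t)$. This loses at most another $\varepsilon(s)$. Finally, $\varepsilon(s)=o(\nu_A(s)^{-c_A})$. $\square$

For uniqueness we use assumption (A4) of [3], in the following form.

**(B3)** There are continuous, strictly increasing functions $d_j$ such that $\gamma_j(t)-d_j(y_j(t))\to0$ a.s. for each $j$.

**Theorem 1** Under (B1) and (B2), almost surely, all the estimates converge, and every route whose limiting estimate is not minimal receives only finitely many packets. If (B3) also holds, then $y(t)$ converges a.s. to the unique Wardrop equilibrium for the costs $d_j$. The limiting delays are then deterministic.

**Proof** Lemma 1 with $A=J$ rules out $\liminf m_J<\limsup m_J$. By (iii), each $\gamma_j$ with $j\in J$ has the same limit as $m_J$. The other estimates are eventually constant. A route whose limit is not minimal is eventually never chosen.

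Under (B3), every limit point $y$ of $y(t)$ satisfies $d_j(y_j)=\gamma_j(\infty)$, and so is a Wardrop equilibrium. If $y\ne y'$ are two equilibria, choose $j,k$ with $y_j>y_j'$ and $y_k<y_k'$. Then
$$d_j(y_j)\le d_k(y_k)<d_k(y_k')\le d_j(y_j')<d_j(y_j),$$
which is impossible. $\square$

## 4 Relaxation oscillations

We now replace (B1)–(B3) by a description of the queues.

**(Q)** There are two FIFO single server queues, initially empty. Interarrival times are i.i.d. with mean $1/\rho$, where $1<\rho<2$. Service times are i.i.d. with mean $1$, have the same law on both routes, and are independent of the arrivals. Both laws have a positive density on $(0,\infty)$ and a finite exponential moment.

Thus one server cannot carry the traffic, but two can. The delay of a packet is its sojourn time, and it is not truncated until Theorem 3. Put
$$u=1/\rho,\qquad a=1-u<u .$$
Let $W_j$ be the workload of queue $j$. The delay of a packet equals the workload of its queue just after it arrives. A *run* is a maximal string of consecutive packets sent to one route. Almost surely the two estimates are never equal and positive, since this would impose one of countably many nontrivial linear relations on the service and interarrival times.

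Consider the sequence of interarrival times and the two sequences of service times. By Bernstein's inequality and the Borel–Cantelli lemma, there is an a.s. finite $K$ such that each of these sequences $(X_i)$ satisfies
$$\Big|\sum_{i=m+1}^n(X_i-EX_i)\Big|\le K\sqrt{n-m}\,\log(n+1),\qquad 0\le m<n. \tag{2}$$
We argue pathwise from (2). Fix constants $\rho<\kappa<\kappa'<2\rho$ and a small $\theta>0$. They depend only on $\rho$ and are constrained in Lemmas 4 and 7. An event is *late* if $p$ exceeds a sufficiently large number depending on $K$ and the fixed constants. The symbol $o(1)$ refers to $p\to\infty$.

By (2), each service or interarrival time is $O(\log p)$. An interval of length $O(\log p)$ contains $O(\log^2p)$ arrivals and departures, and brings $O(\log^2p)$ work. At late times all delays and estimates are at most $2p$. The $n$th sample of a route is $O(n)$, so one sample changes an estimate by $O(1)$.

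**Lemma 2**

(a) Let a packet have delay $D$. The $l$th packet after it on the same route has delay at most $D+al+O(\sqrt l\log p)$. Equality holds if both belong to one run. The same is true with $D=0$ if we count from a moment when the route is empty.

(b) Over a period in which both servers are busy, $W_1+W_2$ increases by at most $O(\log^2p)$.

(c) $p\ge(\rho-o(1))n_j$.

(d) If $W_j=W\ge p^\theta$, then every packet in queue $j$ has delay at least $(u-o(1))W$, and $n_j\gamma_j\ge(1-o(1))u^2W^2/(2a)$.

**Proof** Up to errors $O(\sqrt l\log p)$, $l$ successive packets bring work $l$ and take time at least $ul$ to arrive. They take time $ul$ if they are consecutive arrivals. This gives (a) by Lindley's recursion, and (b) because $2u>1$. For (c), we have $n_j\le t+o(p)$ and $t=up+o(p)$.

For (d), take a packet in the queue with delay $D<W$ and age $h\le D$. At most $\rho h+o(W)$ work has arrived after it, so $W\le D+(\rho-1)h+o(W)\le\rho D+o(W)$. Apply this to the packet in service. By (a), for $l\le(u/a-o(1))W$, the packet $l$ places before it lies in the same busy period and had delay at least $uW-al-o(W)$. Summing over $l$ finishes the proof. $\square$

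Call a packet a *trigger* if it is sent to an empty route while the other route has workload $W$ and estimate $L$ with
$$W\ge\max(\kappa L,\,p^\theta).$$
Call the trigger *strong* if also $L\ge p^{2\theta}$. Statements about routes 1 and 2 below hold equally with the labels exchanged.

**Lemma 3** Let a late trigger be sent to route 2. Then $\gamma_2<\gamma_1$ from the next departure on route 1 up to and including the time when route 1 empties. So, before it empties, route 1 can receive packets only during the first $O(\log p)$ time units. If $L\ge p^\theta$, it receives none.

**Proof** The next departure on route 1 occurs within time $O(\log p)$. Packets joining route 1 before then add $o(W)$ work and have delay $W+o(W)$.

Suppose the first claim fails, and consider the first time it does. Let $n_1,n_2$ be the counts at the trigger. Let $k_1\ge1$ and $k_2\le(1+o(1))W$ be the numbers of samples recorded since. By Lemma 2(d) and $L\le W/\kappa$,
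$$\gamma_1-L\ge(1-o(1))\frac{k_1(uW-L)}{n_1+k_1}>0 . \tag{3}$$
Since $\gamma_2\le L$ at the trigger, we have $k_2\ge1$ and $\gamma_2-L\le k_2(z-L)/(n_2+k_2)$, where $z$ is the mean of the new samples on route 2. By Lemma 2(a), $z\le ak_2/2+O(\sqrt{k_2}\log p)$. Therefore $L<z\le(1+o(1))aW/2$. Parts (d) and (c) of Lemma 2 now give, in turn,
$$W\le(1+o(1))\frac{a^2}{u^2}\,n_1,\qquad n_2+W\ge(1-o(1))\frac au\,n_1 . \tag{4}$$
In particular $n_2\ge cn_1$. As $(z-L)/(uW-L)\le z/(uW)$, the inequality $\gamma_2\ge\gamma_1$ implies
$$1-o(1)\le\frac{z}{uW}\cdot\frac{k_2}{n_2+k_2}\cdot\frac{n_1+k_1}{k_1}.$$
If $k_2\le W^{1/4}$, the right side is $O(W^{-1/2})$. Otherwise $z\le(1+o(1))ak_2/2$, and $k_1\ge(1-o(1))k_2$ because server 1 has been busy throughout. By (4), the right side is then at most
$$(1+o(1))\frac{a(n_1+W)}{2u(n_2+W)}\le\frac{1+a^2/u^2}{2}+o(1).$$
Since $a<u$, both cases are contradictory.

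If $L\ge p^\theta$, the samples on route 2 before the first departure on route 1 are $O(\log p)<L$. So $\gamma_2<\gamma_1$ during that period too. $\square$

After a strong trigger the system alternates forever. Number the runs $k=1,2,\dots$ from the trigger, and let run $k$ have $b_k$ packets. Let $P_k$ and $G_k$ be the count and the estimate of its route once these packets have left. The index $-1$ refers to the route receiving the trigger, as the trigger finds it. The index $0$ refers to the other route once it has emptied. Put $p_k=P_k+P_{k-1}$.

**Lemma 4** After a late strong trigger, every run is finite and begins with a trigger. Moreover,
$$P_k=P_{k-2}+b_k,\qquad P_kG_k=P_{k-2}G_{k-2}+\sigma_k, \tag{5}$$
$$P_{k-2}G_{k-2}+v_k\sigma_k=(P_{k-2}+ub_k)\,G_{k-1}, \tag{6}$$
where $\sigma_k=\frac a2b_k^2(1+O(b_k^{-1/3}))$ and $v_k=u^2+O(b_k^{-1/3})$. We also have
$$aub_k\ge(2-o(1))G_{k-1},\qquad p_k\le Cp_{k-1},\qquad \Big(\frac{p_k}{p_{k-1}}\Big)^{4\theta}\le\frac{G_k}{G_{k-1}}\le\frac1{v_k}. \tag{7}$$
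At some time during each run $k\ge3$,
$$|\gamma_1-\gamma_2|\ge cG_k^2/p_k . \tag{8}$$
The same conclusions hold if run 1 begins instead at a late time with both routes empty, $G_{-1}<G_0$ and $G_0\ge p_0^{2\theta}$.

**Proof** Assume inductively that run $k$ begins with a trigger having $L\ge p^\theta$, or with both routes empty. Assume also that $G_{k-1}>G_{k-2}$ and $G_{k-1}\ge p_{k-1}^{2\theta}$. By Lemma 3, the other route empties before it receives another packet. Its estimate then stays at $G_{k-1}$. The run is finite, since otherwise the estimate of the active route would tend to infinity.

When the next run starts, the estimate of the route of run $k$ is at least $G_{k-1}$. At some moment in the preceding interarrival interval it was at most $G_{k-1}$. The first fact shows that the new samples have mean at least $G_{k-1}$. Hence $b_k\ge cG_{k-1}$ by Lemma 2(a), and $\log p_k=O(\log b_k)$.

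Up to errors $O(b_k^{2/3})$, the run lasts for time $ub_k$, and its $l$th packet has delay $al$ and leaves at time $l$ after the start of the run. This gives the estimate for the total delay $\sigma_k$ of the run. It also shows that, at both moments above, the new samples number $ub_k+O(b_k^{2/3})$ and sum to $au^2b_k^2/2+O(b_k^{5/3})$. Defining $v_k$ by (6) therefore gives $v_k=u^2+O(b_k^{-1/3})$.

From (6) we get
$$ub_kG_{k-1}\le v_k\sigma_k\le 2p_{k-1}(p_{k-1}+b_k).$$
This yields the first two bounds in (7), with $C$ depending only on $\rho$. Equations (5) and (6) also give $v_kG_k\le G_{k-1}$ and
$$P_k(G_k-G_{k-1})=(1-v_k)\sigma_k-ab_kG_{k-1}\ge(u/v_k-1)\,b_kG_{k-1}. \tag{9}$$
Here $u/v_k=\rho+o(1)$. So for small enough $\theta$,
$$G_k/G_{k-1}\ge1+4\theta b_k/p_{k-1}\ge(p_k/p_{k-1})^{4\theta}.$$
This completes (7) and gives $G_k\ge p_k^{2\theta}$.

When the next run starts, the route of run $k$ has workload $(1+o(1))ab_k$. Its estimate lies between $G_{k-1}\ge p^\theta$ and $(1+o(1))aub_k/2$. Since $\kappa<2\rho$, the next run begins with a trigger having $L\ge p^\theta$. This closes the induction.

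Finally, by (7), the first $\lfloor G_{k-2}/a\rfloor$ samples of run $k$ are recorded during that run. Their mean is $(\frac12+o(1))G_{k-2}$, so they lower the estimate to at most $G_{k-2}-cG_{k-2}^2/p_k$. The other estimate remains above $G_{k-2}$, by (3). As $G_k\le CG_{k-2}$, we obtain (8). $\square$

For almost sure statements we must also control paths that never enter this regime. Put
$$\Gamma(t)=\max\Big\{p(t)^{3\theta},\ \max_{j,\ s\le t}\gamma_j(s)\Big\}.$$

**Lemma 5** Let a late packet, sent to route 1 at time $t$, have delay $D\ge\kappa'\Gamma(T)$ for some $T\ge t$. Put $H=\frac12(\kappa+\kappa')\Gamma(T)$ and $p=p(T)$. Let $t_0\le t$ be the last time at which $W_1$ jumped from below $H$ to at least $H$. Let $s$ be the first time after $t_0$ at which a packet is sent to route 2.

(a) If route 2 is busy at $t_0$, then $\gamma_1<\gamma_2$ from $t_0$ until it empties.

(b) If $s\le T$, then the packet sent at $s$ is a trigger, $s\ge t-O(\log p)$, and $W_1(s)\ge D-O(\log^2p)$.

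**Proof** Suppose both servers are busy at $t_0$. By Lemma 2(b), the period in which both are busy began with a trigger. Had this trigger gone to route 2, Lemma 3 would give $D\le H+O(\log^2p)$, which is false. So it went to route 1. By time $t_0$ route 1 has received work at least $H$ since the trigger, so a departure on route 2 has already occurred. Lemma 3 now gives (a).

In particular, the packet sent at $s$ finds route 2 empty. If $s<t$, then $W_1(s)\ge H$, so this packet is a trigger, and Lemma 3 gives the two estimates. If $t<s\le T$, Lemma 2(a) gives $W_1(s)\ge D-O(\log^2p)\ge\kappa\Gamma(T)$. $\square$

In the next three lemmas $\rho\le\sqrt5-1$. For these loads we put
$$\alpha=\frac{2(\rho-1)}{2-\rho^2}\in(0,1].$$
Note that $\alpha=1$ exactly when $\rho=\sqrt5-1$, and $\alpha<\frac12$ exactly when $\rho<\sqrt{10}-2$.

**Lemma 6** Let $\rho\le\sqrt5-1$. A packet sent at time $t$ has delay $O(\Gamma(t))$.

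**Proof** Let a late packet sent to route 1 at time $t$ have delay $D\ge R\Gamma(t)$. Write $\delta$ for quantities whose modulus can be made arbitrarily small by taking first $R$ and then $t$ large. Since $\Gamma(t)\le2p/R$, Lemma 2(d) shows that all workloads so far are at most $\delta p$. By Lemma 2(c), $n_1(t)\asymp n_2(t)\asymp p$, with constants independent of $R$.

Apply Lemma 5 with $T=t$. Let $t_1$ be the last time before $t_0$ at which a packet went to route 2. Let $t_2$ be the last arrival time in $[t_0,t]$ that precedes $s$. All packets in $(t_1,t_2]$ go to route 1. We have $W_1(t_2)=(1+\delta)D$, and $W_1(t_1)\le H+O(\log^2p)=\delta D$ by Lemma 2(a).

So $(1+\delta)D/a$ packets arrive in $(t_1,t_2]$. In this interval route 1 records $(1+\delta)uD/a$ samples, with sum at least $(1+\delta)u^2D^2/(2a)$. As $\gamma_1(t_1)\le D/R$,
$$\gamma_1(t_2)-\gamma_1(t_1)\ge(1+\delta)\frac{u^2D^2}{2a\,n_1(t)} .$$
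The routing decisions at $t_1$ and $t_2$ show that $\gamma_2$ rises at least as much. Its rise is due to the packets in queue 2 at $t_1$. Let $D'$ be the largest of their delays. There are at most $(1+\delta)D'+O(\log^2p)$ such packets, and $n_2(t_1)=(1+\delta)n_2(t)$. It follows that $D'\ge cD$ and
$$\frac{D^2}{n_1(t)}\le\Big(\frac{2a}{u^2}+\delta\Big)\frac{D'^2}{n_2(t)},\qquad\text{where }\ \frac{2a}{u^2}=2\rho(\rho-1)<0.59 .$$

The packet with delay $D'$ was sent at most $\delta p$ time units before $t$. Both counts were then within a factor $1+\delta$ of their values at $t$. If $D\ge(R/c)\Gamma(t)$, we can apply the same inequality to that packet. The counts cancel, and we find an earlier packet on route 1 whose delay $D''$ satisfies $D\le(0.59+\delta)D''$.

Hence, for large fixed $R$, any late delay that is the largest so far is less than $(R/c)\Gamma(t)$. Since $\Gamma$ is nondecreasing, the lemma follows. $\square$

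**Lemma 7** Let $\rho\le\sqrt5-1$. If there is no late strong trigger, then $\Gamma(t)=O(t^\beta)$ for some $\beta<\min(\alpha,\frac12)$.

**Proof** Suppose a late sample $D$ on route 1, sent at $t$ and recorded at $T_0$, raises $\Gamma$. Let $T$ be the next arrival time. Then $\Gamma(T_0-)$, $\gamma_1(T_0)$ and $\gamma_1(T)$ all equal $(1+o(1))\Gamma(T)$. We claim that $D<\kappa'\Gamma(T)$.

Otherwise Lemma 5 applies. If $s>T_0$, then route 2 is empty at $T_0$ by Lemma 5(a), because $\gamma_1(T_0)>\gamma_2(T_0)$. The packets sent in $(t,T_0]$ all went to route 1, and their delays exceed $\Gamma(T)$ by Lemma 2(a). So $\gamma_1>\gamma_2$ persists until $T$, and $s=T$.

In every case, then, $s\le T$, and the packet sent at $s$ is a trigger with $W_1(s)\ge\Gamma(T)$. If $s=T$, we have $\gamma_1(s)\ge c\Gamma(T)$. If $s<T_0$, Lemma 2(d) gives $n_1(s)\gamma_1(s)\ge c\Gamma(T)^2$. By Lemmas 5(b) and 6, the samples in $(s,T_0]$ sum to $O(\Gamma(T)^2)$. Hence $\gamma_1(T_0)\le C\gamma_1(s)$, and again $\gamma_1(s)\ge c\Gamma(T)$. Since $\Gamma\ge p^{3\theta}$, the trigger is strong. This contradiction proves the claim.

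Thus the $n$th sample of a route multiplies $\Gamma$ by at most $1+(\kappa'-1+o(1))/n$. The ratio $\Gamma/p^{3\theta}$ increases only at samples. Multiplying over both routes gives $\Gamma=O(p^\beta)$ for every $\beta>3\theta+2(\kappa'-1)$. Since $2(\rho-1)<\min(\alpha,\frac12)$, it suffices to take $\theta$ and $\kappa'-\rho$ small. $\square$

**Lemma 8** Let $\rho\le\sqrt5-1$. After a late strong trigger, $\Gamma\asymp\max_j\gamma_j\asymp G_k$ during run $k$. Moreover $G_k=O(p_k^\alpha)$ and $G_k=o(p_k)$.

**Proof** Let $k$ be large. During run $k$, the inactive route has at least $P_{k-1}/2$ samples, with sum at most $P_{k-1}G_{k-1}$. Its estimate therefore lies in $[G_{k-2},2G_{k-1}]$. The active route has the smaller estimate at each arrival of the run, and its estimate moves by $O(\log^2p)$ between arrivals. The first claim now follows from (7), which gives $G_k\asymp G_{k-2}$ and $G_k\ge cp_k^{4\theta}$.

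Put $x_k=\log(G_k/G_{k-1})>0$. Eliminating $b_k$ and $\sigma_k$ from (5) and (6) gives the exact identity
$$P_k\,A_k(x_k)=P_{k-2}\,B_k(x_{k-1}), \tag{10}$$
where $A_k(x)=1-\varphi_k(e^x-1)$, $B_k(x)=1-\psi_k(1-e^{-x})$, and
$$\varphi_k=\frac{v_k}{u-v_k}=\frac1{\rho-1}+O(G_k^{-1/3}),\qquad \psi_k=\frac{1-v_k}{u-v_k}=\rho+1+O(G_k^{-1/3}).$$
For large $k$ we have $\varphi_k>4$ and $1<\psi_k<3$. By (7),
$$B_k(x_{k-1})\ge1-(\rho+1)(1-u^2)-o(1)>\tfrac15 .$$
Hence $A_k(x_k)>0$ by (10). On $[0,x_k]$ we thus have $0<A_k\le B_{k+1}\le1$. There the function $h_k=\log B_{k+1}-\log A_k$ satisfies
$$h_k''(x)=\frac{\varphi_k(\varphi_k+1)e^x}{A_k(x)^2}-\frac{\psi_{k+1}(\psi_{k+1}-1)e^{-x}}{B_{k+1}(x)^2}\ge2 .$$
Also $h_k(0)=0$ and $h_k'(0)=\varphi_k-\psi_{k+1}=2/\alpha+O(G_k^{-1/3})$.

For every $\eta>0$ we have $x_kG_k^{-\eta}\le\int_{G_{k-1}}^{G_k}g^{-1-\eta}\,dg$, and so
$$\sum_kx_kG_k^{-\eta}<\infty. \tag{11}$$
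Take logarithms in (10) and sum from a large fixed index. This gives
$$\log(P_kP_{k-1})=\sum_{i\le k}h_i(x_i)+O(1)\ \ge\ \frac2\alpha\log G_k+\sum_{i\le k}x_i^2-O(1). \tag{12}$$
Hence $G_k=O(p_k^\alpha)$. If $\sum x_i^2=\infty$, then (12) also gives $G_k=o(p_k)$. Otherwise $x_k\to0$. Then (7) gives $b_k=o(p_k)$ and $G_k=O(b_k)=o(p_k)$. $\square$

Now let $\rho>\sqrt5-1$, and put $S_k=2P_kG_k/a$. Without their error terms, (5) and (6) read
$$S_k-S_{k-2}=(P_k-P_{k-2})^2,\qquad \frac{u^2S_k+(1-u^2)S_{k-2}}{S_{k-1}}=\frac{uP_k+aP_{k-2}}{P_{k-1}} . \tag{13}$$
When $G_{k-2}<G_{k-1}$, this is a quadratic equation for $b_k$ with one positive and one negative root. The positive root defines a smooth map of the state $(P_{k-2},P_{k-1},S_{k-2},S_{k-1})$. This map commutes with the scalings $(P,S)\mapsto(\Lambda P,\Lambda^2S)$.

The polynomial
$$Q(r)=r^3-(\rho-1)(r^2+r+\rho+1)$$
has exactly one positive root, which is simple, by Descartes' rule of signs. From now on $r$ denotes this root. Since $Q(1)=4-2\rho-\rho^2<0<Q(3)$, we have $1<r<3$. Put $w=r^{-2}$.

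**Lemma 9** Let $\sqrt5-1<\rho<2$. Then $P_k=r^k/(1-w)$, $S_k=r^{2k}/(1-w^2)$ solves (13). Modulo scaling, this solution is a fixed point at which all eigenvalues have modulus less than 1.

**Proof** The first equation in (13) is immediate. The second says that $\Psi(r)=0$, where
$$\Psi(x)=u^2x^2+(1-u^2)x^{-2}-ux-a/x=u^2x^{-2}(x-1)Q(x).$$
So it holds, and $\Psi'(r)>0$.

Put $q_1=(\rho^2-1)w^2$ and $q_2=(\rho-1)w<1$. For relative perturbations $\pi z^k$ of $P_k$ and $\tau z^k$ of $S_k$, the linearization of (13) is
$$(z^2-w^2)\,\tau=2(1+w)(z^2-w)\,\pi,\qquad ur(z-1)(z-q_1)\,\tau=(z-1)(z-q_2)\,\pi .$$
The factor $z-1$ corresponds to scaling. The other three eigenvalues are the roots of
$$2ur(1+w)(z^2-w)(z-q_1)-(z^2-w^2)(z-q_2). \tag{14}$$

Let $|z|=1$. Then $|z^2-w^2|\le|z^2-w|+w(1-w)\le(1+w)|z^2-w|$. We claim that also $|z-q_2|<2ur|z-q_1|$. The squares of the two sides are affine in $\operatorname{Re}z$, so it is enough to check $z=\pm1$. At $z=1$ we use
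$$2ur(1-q_1)-(1-q_2)=\Psi'(r)/u>0,$$
which also shows that $q_1<1$. At $z=-1$ we use $2ur>1$ and $2urq_1/q_2=(2+2u)/r>1$.

By Rouché's theorem, (14) has as many roots in the open unit disc as its first term, namely three. $\square$

**Theorem 2** Assume (Q), with untruncated delays.

(i) $\gamma_1(t)/\gamma_2(t)\to1$ almost surely if and only if $\rho\le\sqrt5-1$. Also, $\gamma_1(t)-\gamma_2(t)\to0$ almost surely if and only if $\rho<\sqrt{10}-2$.

(ii) Let $\rho<\sqrt5-1$ and $\alpha=2(\rho-1)/(2-\rho^2)$. Almost surely $\liminf y_j(t)>0$ for both routes, and
$$\gamma_j(t)=O(t^\alpha),\qquad |\gamma_1(t)-\gamma_2(t)|=O(t^{2\alpha-1}).$$
Both bounds are sharp: with positive probability, $\gamma_j(t)\asymp t^\alpha$ and $\limsup t^{1-2\alpha}|\gamma_1(t)-\gamma_2(t)|>0$.

(iii) Let $\rho>\sqrt5-1$, and let $r>1$ solve $r^3=(\rho-1)(r^2+r+\rho+1)$. With positive probability, the time of the $k$th change of route is asymptotic to a random positive multiple of $r^k$, both estimates are of exact order $t$, and
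$$\liminf_{t\to\infty} y_j(t)=\frac1{1+r},\qquad\limsup_{t\to\infty} y_j(t)=\frac r{1+r},\qquad j=1,2 .$$

**Proof** *Almost sure bounds.* Let $\rho\le\sqrt5-1$. By Lemmas 7 and 8, $\Gamma=O(t^\alpha)$ and $\Gamma=o(t)$. By Lemmas 6 and 2(c), $n_j\asymp t$ for both routes.

By Lemmas 6 and 2(a), each route has received a packet within the last $O(\Gamma)$ time units. So $\gamma_1-\gamma_2$ has been both nonpositive and nonnegative in that interval. The interval contains $O(\Gamma)$ samples, and each moves an estimate by $O(\Gamma/t)$. Therefore
$$|\gamma_1-\gamma_2|=O(\Gamma^2/t).$$
This proves the almost sure part of (ii), and shows that the difference tends to 0 when $\alpha<\frac12$.

In the case of Lemma 7 the difference tends to 0. Also $\liminf\gamma_j\ge1$, because delays are at least service times. In the case of Lemma 8 the difference is $o(\max_j\gamma_j)$. In both cases $\gamma_1/\gamma_2\to1$.

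*Reaching a prescribed state.* Fix integers $P_{-1},P_0\ge2$ and numbers $0<G_{-1}<G_0$. With positive probability, an arriving packet finds both routes empty, with these counts and with estimates as close to these values as we like. To see this, let each packet leave before the next one arrives, so that the samples are service times. Let the first service time be near $G_{-1}$. Let the next $P_0-1$ be very short and the following one be near $P_0G_0$; these $P_0$ packets all take the other route. Let the next $P_{-1}-1$ be near $G_{-1}$; these take the first route.

The subsequent service and interarrival times are independent of this event. With probability at least $\frac12$ they satisfy (2) with a fixed constant $K_0$, which does not depend on the prescribed state. The proofs of Lemmas 3 and 4 use the earlier history in only two ways. One is the bound $\gamma_j\le2p$, which persists if $G_0\le p_0$. The other is Lemma 2(c) for the loaded route at each trigger. We check both in each application.

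*Sharpness for $\rho\le\sqrt5-1$.* Take $P_{-1}=P_0=G_0=2G_{-1}=\Lambda$, with $\Lambda$ large. Then $G_0\le p_0$, and Lemma 2(c) persists because $2\Lambda\ge\rho\Lambda$. So, with positive probability, Lemma 4 applies and there are strong triggers at arbitrarily late times.

On this event $P_k\asymp p_k$, and $b_k=O(G_k)$ by Lemmas 6 and 8. By (9), $x_k=O(G_k/p_k)\to0$. Hence
$$h_k(x_k)=\big(2/\alpha+O(G_k^{-1/3}+x_k)\big)x_k .$$
If $\alpha<1$, then $x_k=O(G_k^{1-1/\alpha})$, and the errors are summable by (11). The equality in (12) gives $G_k\asymp p_k^\alpha$. Together with (8), this completes (ii). If $\alpha=1$, the same equality gives $G_k=p_k^{1-o(1)}$. So by (8), $\gamma_1-\gamma_2\not\to0$ on this event whenever $\frac12\le\alpha\le1$.

*Oscillations for $\rho>\sqrt5-1$.* By Lemma 9, the map (13), taken modulo scaling, is a contraction in a suitable norm on a small ball around the fixed point. Prescribe a state near the centre of this ball, with a large scale $\Lambda$. It satisfies $G_0\le p_0$.

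While the state stays in the ball, $p_k$ grows geometrically and $b_k\asymp p_k$. At the trigger that follows run $k$, the loaded route has count $n=P_{k-2}+ub_k+o(p)$, and
$$p-\rho n=P_{k-1}-(\rho-1)P_{k-2}+o(p).$$
Since $P_{k-1}>P_{k-2}$ in the ball, Lemma 2(c) holds at this trigger. So Lemma 4 continues to apply, and modulo scaling each step follows (13) with error $O(p_k^{-1/3})$.

For large $\Lambda$, induction shows that the state never leaves the ball and approaches the fixed point geometrically fast. Thus $P_k/r^k$ and $G_k/r^k$ have positive limits. Run $k$ ends at time $(u+o(1))p_k$. The share of its route rises during the run to $P_k/p_k$, which tends to $r/(1+r)$. Both routes have counts of order $t$ and sample sums of order $t^2$. This proves (iii).

By (8), on this event the difference of the estimates is of order $t$ at arbitrarily late times. So the ratio does not tend to 1 and the difference does not tend to 0. This completes (i). $\square$

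Truncation removes both thresholds.

**Theorem 3** Assume (Q), with samples truncated at $\Delta>0$ and every packet still served. Then $\gamma_1(t)-\gamma_2(t)\to0$ almost surely.

**Proof** The quantity $Y_j=n_j(\Delta-\gamma_j)$ is nondecreasing. By Lemma 2(a), which does not depend on the routing rule, only $O(\log^2p)$ packets of any run have delay below $\Delta$. At any time, $O(\log^2p)$ samples are outstanding.

Suppose that $\gamma_1(t)<\gamma_2(t)-\eta$ for some $\eta>0$ and arbitrarily large $t$. Let $s$ be the last time before $t$ at which a packet went to route 2. Then $\gamma_2(s)\le\gamma_1(s)$, and both $Y_1$ and $n_2$ increase by $O(\log^2t)$ over $[s,t]$. Hence $\eta\le O(\log^2t)/\min_jn_j(t)$.

So one route has received only $O(\log^2t)$ packets. The other has had $O(\log^2t)$ runs, so its estimate is $\Delta-O(t^{-1}\log^4t)$ throughout $[t/2,t]$. Since $\gamma_1(t)<\Delta-\eta$, the latter is route 2, and $s\ge t/2$. Then $Y_1(s)\le n_1(s)(\Delta-\gamma_2(s))\to0$ along these times. Thus $Y_1\equiv0$. Route 1 is sampled eventually, since its estimate is 0 until then. It follows that $\gamma_1(t)=\Delta$ for large $t$, a contradiction. $\square$

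## 5 A numerical example

The example in [3] has Poisson arrivals of rate 17 and two exponential servers of rate 10. Its static Wardrop equilibrium splits the traffic equally, with mean sojourn time $2/3$. Here $\rho=1.7$, so $r^3=0.7r^2+0.7r+1.89$ and $r\approx1.733$.

Without truncation, Theorem 2(iii) shows that with positive probability each run is eventually about 1.733 times as long as the one before. The cumulative share of each route then swings forever between about 36.6% and 63.4%. The average delays grow linearly, although the system has 15% spare capacity.

At arrival rate 12 we have $\alpha=5/7$. The ratio of the average delays tends to 1 almost surely, but their difference is unbounded with positive probability. At arrival rate 11 we have $\alpha=20/79$, and the difference is almost surely $O(t^{-39/79})$.

We have not shown that the events of positive probability in Theorem 2 have probability one. The thresholds for unequal servers, and for more than two, also remain open.
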